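\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{On the complexity of stable cooperation among firms with a fixed linear technology and a common-pool resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how the technology of a sector affects the difficulty of deciding whether the pessimistic game of a linear production situation with a common-pool resource has a non-empty core. The technology is fixed, while the endowments and the cap are given in binary. If the demand for the common-pool resource is subadditive, the core is never empty. For every other technology the problem is coNP-hard. When at least two private resources are needed for all the products, we obtain a complete classification: the problem is coNP-complete if the demand is superadditive, and $\Pi_2^p$-complete otherwise. Two products and two private resources suffice for the second case. With only one such resource, the problem can be coNP-complete although the demand is not superadditive.
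\end{abstract}

\section{Introduction}

In this paper we study firms that share a linear technology and need a limited resource, such as emission permits or water, which is sold by an external manager. A regulator may want to know whether these firms can divide their joint profit so that no group prefers to leave. The technology is a lasting feature of the sector, whereas the firms, their endowments and the cap vary. We therefore fix the technology and ask how hard the regulator's question is, and which property of the technology determines this.

Without the external resource there is nothing to decide, since Owen (1975) proved that linear production games have a non-empty core. Linear production situations with a common-pool resource ($LPP$ situations) were introduced by Guti\'errez et al.\ (2016). In their pessimistic game, a coalition counts only on what is left when the outsiders organize themselves so as to demand as much as possible. They prove that its core is non-empty if the cap is at least the demand of the grand coalition, or at most the sum of the individual demands. For the caps in between they give examples with empty and with non-empty cores. They also notice that demands need not be superadditive. Guti\'errez et al.\ (2017) study a competitive version of the model, and Guti\'errez et al.\ (2018) obtain stable allocations from bankruptcy rules. We know of no work on the complexity of these games.

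For Owen's games, Fang et al.\ (2002) show that testing a given payoff vector for core membership is coNP-complete, with the technology as part of the input. Malizia et al.\ (2007) show that core non-emptiness is in coNP for every class of transferable utility games whose values can be computed in polynomial time, because an empty core has a short certificate. Non-emptiness problems at the second level of the polynomial hierarchy are known for hedonic games (Woeginger, 2013), where the additional quantifier ranges over the outcomes. In our problem it ranges over the reactions of the outsiders.

We find that the shape of the demand is decisive. For a subadditive demand, the conditions of Guti\'errez et al.\ (2016) cover all the caps. We prove that every other technology gives a coNP-hard problem. Our main result concerns technologies in which at least two private resources are indispensable, that is, used by every product. For these, the problem is coNP-complete if the demand is superadditive, and $\Pi_2^p$-complete as soon as superadditivity fails for one pair of bundles. In the latter case, unless $\mathrm{NP}=\mathrm{coNP}$, neither a non-empty core nor an empty one can always be certified in polynomial time. The hardness comes from a blocking version of the subset sum problem (Gr\"une and Wulf, 2025). Since we cannot design the technology, the main task is to show that each technology in the class already contains a configuration that encodes this problem.

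The rest of the paper has the following structure. Section 2 collects the tools from games and complexity. Section 3 presents the model, the upper bounds and the coNP-hardness theorem. In Section 4 we prove the main result, and we show that its conclusion does not extend to a single indispensable resource unless $\mathrm{NP}=\mathrm{coNP}$. Section 5 states what remains open.

\section{Preliminaries}

A transferable utility game $(N,v)$ assigns a value $v(S)$ to each coalition $S\subseteq N=\{1,\dots,n\}$, with $v(\emptyset)=0$. For any vector $x$ we write $x(S)=\sum_{i\in S}x_i$, and we put $a_+=\max\{a,0\}$. The core is
\[
C(v)=\{x\in\mathbb{R}^N: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
Multiplying $v$ by a positive number or adding an additive game does not affect non-emptiness. By Helly's theorem, if $C(v)=\varnothing$ then at most $n$ of the coalitional inequalities are already inconsistent with $x(N)=v(N)$. This is the certificate of Malizia et al.\ (2007).

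A decision problem is in $\Pi_2^p$ if its positive instances are described by a condition ``for all $X$ there exists $Y$ such that \dots'', where $X$ and $Y$ have polynomial length and the final test takes polynomial time. The class contains NP and coNP, and a $\Pi_2^p$-hard problem belongs to neither unless $\mathrm{NP}=\mathrm{coNP}$. All numbers are written in binary, and all reductions are polynomial many-one reductions.

The subset sum problem asks, for positive integers $s_1,\dots,s_l$ and an integer $0<s_0<\sum_{i=1}^l s_i$, whether $s(Y)=s_0$ for some $Y\subseteq\{1,\dots,l\}$. It is NP-complete. We also need its blocking version, whose hardness is due to Gr\"une and Wulf (2025, Theorem 6). We include a short proof of the form that we use. Protecting an element by duplicating it is a standard device, which they also employ.

\begin{lemma}\label{block}
Given non-negative integers $s_0,s_1,\dots,s_l$ and $m\le l$, it is $\Pi_2^p$-hard to decide whether for every $X\subseteq\{1,\dots,l\}$ with $|X|\le m$ there is $Y\subseteq\{1,\dots,l\}\setminus X$ with $s(Y)=s_0$.
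\end{lemma}

\begin{proof}
Berman et al.\ (2002) prove that the following problem is $\Pi_2^p$-complete: given non-negative integers $\gamma_0,\dots,\gamma_k$ and $m\le k$, decide whether for all binary $x_1,\dots,x_m$ there are binary $x_{m+1},\dots,x_k$ with $\sum_{j=1}^k\gamma_jx_j=\gamma_0$.

Let $R=1+(m+1)(2+\sum_{j=0}^k\gamma_j)$. List the numbers $R^j$ and $R^j+\gamma_j$, once each for $1\le j\le m$ and $m+1$ times each for $m<j\le k$. Adding them in base $R$ produces no carries. Hence the sublists with sum $\theta_0=\gamma_0+\sum_{j=1}^kR^j$ correspond to solutions of the equation. For $1\le j\le m$, the only sublist with sum $\theta_j=2R^j+\gamma_j$ is the $j$th pair.

Let $\Sigma$ be the total of the list and $s_0=2(\Sigma+\gamma_0)+1$. Append $m+1$ copies of $s_0-\theta_j$ for each $0\le j\le m$. A sublist with sum $s_0$ contains exactly one appended number. Thus a deletion of at most $m$ entries destroys all such sublists if and only if it removes one entry from each of the first $m$ pairs and the surviving choice of $x_1,\dots,x_m$ has no completion.
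\end{proof}

\section{Linear production situations with a fixed technology}

We follow the model of Guti\'errez et al.\ (2016), with $g$ products, $q$ private resources and one common-pool resource. All the data are rational.

\begin{itemize}
\item A \emph{technology} $(A,p,c)$ consists of a non-negative $(q+1)\times g$ matrix $A$, whose last row refers to the common-pool resource, a price vector $p$, and the unit cost $c\ge0$ of that resource. For every product $j$ we have $a_{(q+1)j}>0$ and $\pi_j=p_j-ca_{(q+1)j}>0$.

\item A private resource $t$ is \emph{indispensable} if $a_{tj}>0$ for all $j$. The model assumes that at least one is.

\item An $LPP$ situation $(A,B,p,r,c)$ adds the endowments $b^i\in\mathbb{R}^q_+$, which are the columns of $B$, and the cap $r>0$. We write $b^S=\sum_{i\in S}b^i$. Each resource is owned by some firm, and each firm has the private resources needed for some product. All the endowments that we construct are strictly positive, so they meet these requirements.
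\end{itemize}

The profit obtainable from a bundle $b$ with at most $z$ units of the common-pool resource is
\[
f(b,z)=\max\left\{\pi x: Ax\le\binom{b}{z},\ x\ge0\right\}.
\]
The \emph{demand} $d(b)$ is the least maximizer of $f(b,\cdot)$. We put $d_S=d(b^S)$, $d_i=d(b^i)$ and
\[
D(T)=\max\Big\{\sum_{U\in P}d_U: P\text{ is a partition of }T\Big\},\qquad D(\emptyset)=0.
\]
In the pessimistic game, $S$ buys $\min\{d_S,(r-D(N\setminus S))_+\}$ units and produces optimally. An amount not exceeding $d_S$ is used in full, and $f(b^S,\cdot)$ is constant beyond $d_S$. Therefore
\[
v^{pes}(S)=f\big(b^S,(r-D(N\setminus S))_+\big).
\]
Guti\'errez et al.\ (2016, Section 4.2) prove that
\begin{equation}\label{known}
C(v^{pes})\neq\varnothing\quad\text{if}\quad r\ge d_N\quad\text{or}\quad r\le\sum_{i\in N}d_i.
\end{equation}

\begin{definition}
Let $(A,p,c)$ be a technology. Its \emph{stability problem} is to decide, given $B$ and $r$, whether $C(v^{pes})\ne\varnothing$.
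\end{definition}

We first record some standard facts from parametric linear programming.

\begin{lemma}\label{basic}
The function $f$ is the minimum of finitely many rational linear forms with non-negative coefficients. The function $f(b,\cdot)$ is strictly increasing on $[0,d(b)]$ and constant afterwards. The demand is continuous, positively homogeneous and piecewise linear, with finitely many rational pieces. It is positive on $\mathbb{R}^q_{++}$ and vanishes when an indispensable resource is absent.
\end{lemma}

\begin{proof}
By duality, $f(b,z)$ is the minimum of $yb+\mu z$ over the vertices $(y,\mu)$ of the dual feasible set. The minimum over the vertices with $\mu=0$ is $F(b)=\max_zf(b,z)$. Thus $d(b)$ is the largest of $0$ and the numbers $(F(b)-yb)/\mu$ for the vertices with $\mu>0$. Strict monotonicity follows from concavity. Finally, $f(b,0)=0$, so $d(b)>0$ exactly when $F(b)>0$.
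\end{proof}

By homogeneity, $d$ is subadditive on $\mathbb{R}^q_+$ exactly when it is convex, and superadditive exactly when it is concave. A small change in the technology can destroy superadditivity.

\begin{example}\label{ex}
Consider the technologies
\[
A=\left[\begin{array}{ll}2&3\\3&2\\1&a\end{array}\right],\qquad p=\binom{50}{60},\qquad c=14,\qquad a\in\{1,2\}.
\]
Without a cap, only the first product is made if $3b_1\le2b_2$, only the second if $3b_2\le2b_1$, and both private resources are exhausted otherwise. The case $a=1$ appears in Guti\'errez et al.\ (2016, Section 4.1). Its demand, $\min\{b_1/2,(b_1+b_2)/5,b_2/2\}$, is superadditive. For $a=2$ we have
\[
d(3,2)+d(1,4)=2+\tfrac12>2=d(4,6).
\]
Here the merger lowers the demand because it shifts production to the cleaner product.
\end{example}

The next result gives the upper bounds.

\begin{proposition}\label{upper}
Let $(A,p,c)$ be a technology. Its stability problem is in $\Pi_2^p$. If $d$ is superadditive, it is in $\mathrm{coNP}$. If $d$ is subadditive, the core is never empty.
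\end{proposition}

\begin{proof}
The core is empty if and only if there are at most $n$ coalitions $S_j$, with partitions $P_j$ of $N\setminus S_j$, satisfying two conditions. First, no partition of $N\setminus S_j$ demands more than $P_j$. Second, the inequalities for the $S_j$, with values computed from the $P_j$, are inconsistent with $x(N)=f(b^N,r)$. The first condition is universal and the second is a linear program, so non-emptiness is in $\Pi_2^p$. If $d$ is superadditive, then $D(T)=d_T$ and the universal condition is not needed. If $d$ is subadditive, then $d_N\le\sum_id_i$ and (\ref{known}) covers every cap.
\end{proof}

Outside the subadditive case, a single kink of the demand is enough to make the problem hard.

\begin{theorem}\label{conp}
Let $(A,p,c)$ be a technology whose demand is not subadditive. Then its stability problem is $\mathrm{coNP}$-hard.
\end{theorem}

\begin{proof}
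By continuity, $d$ is not convex on some rational segment in $\mathbb{R}^q_{++}$, so it has a concave kink at a rational point $u$ of that segment. Scale the direction $h$ of the segment so that the slope drops by $1$. There are a linear function $\ell$ and a rational $\theta>0$ such that, whenever $\alpha>0$ and $|\beta|+|\zeta|\le\theta\alpha$, the arguments below are positive and
\begin{align*}
d(\alpha u+\beta h)&=\ell(\alpha,\beta)+\min\{\beta,0\},\\
f(\alpha u+\beta h,\ell(\alpha,\beta)+\zeta)&=\alpha f(u,d(u))+\phi_0(\beta,\zeta).
\end{align*}
Here $\phi_0$ is a minimum of linear forms, obtained from those active at $(u,d(u))$.

The function $\phi_0(\beta,\cdot)$ is strictly increasing up to $\min\{\beta,0\}$ and constant afterwards. Hence $\phi_0=\kappa\beta$ on the non-negative quadrant, and $\phi_0=\kappa\beta+\mu\zeta$ in a sector just below the positive $\beta$-axis, for some $\kappa$ and some $\mu>0$. Put $\phi=(\phi_0-\kappa\beta)/\mu$. By concavity, $\phi\le\min\{0,\zeta\}$. For $\beta\le0$ we also have $\phi(\beta,\zeta)\le\phi(\beta,\beta)\le\beta$. So, for some positive integer $K$,
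\begin{equation}\label{phi}
\phi(\beta,\zeta)\le\min\{0,\beta,\zeta\},\quad\text{with equality if }\beta\ge K\text{ and }-1\le\zeta\le0.
\end{equation}

Given an instance $s_0,\dots,s_l$ of subset sum, take $n=l+4$ firms. Let $L=4K+10$ and $\beta_i=L\sigma_i+\rho_i$, where
\[
\begin{array}{c|ccccc}
i&1,\dots,l&l+1&l+2&l+3&l+4\\ \hline
\sigma_i&s_i&-s_0&s_0-\sum_{j=1}^ls_j&0&0\\
\rho_i&0&-1&K+2&-1&K+2
\end{array}
\]
so that $\beta(N)=2K+2$. Put $H=(1+\sum_i|\beta_i|)/\theta$, $b^i=Hu+\beta_ih$ and $r=\ell(nH,\beta(N))-1$. The formulas above apply to every non-empty coalition, and they give $D(T)=d_T$. Up to an additive game and the factor $\mu$, the pessimistic game is
\[
v(S)=\phi\big(\beta(S),\,-1-\min\{\beta(N\setminus S),0\}\big)\quad(S\ne\emptyset),\qquad v(N)=-1.
\]

Suppose that $s(Y)=s_0$. The sets $Y\cup\{l+1\}$, $\{l+3\}$, $\{l+4\}$ and the set of all other firms partition $N$. Their $\beta$-sums are $-1,-1,K+2,K+2$. By (\ref{phi}), their complements have values $0,0,-1,-1$. Adding the four core inequalities gives $-3\ge-2$, so the core is empty.

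Suppose that there is no such $Y$. Let $x_{l+3}=-1$ and $x_i=L\sigma_i/2$ otherwise, so that $x(N)=-1$. We apply (\ref{phi}) to a non-empty coalition $S$.
\begin{itemize}
\item If $\sigma(S)\ge1$, then $x(S)\ge0\ge v(S)$.
\item If $\sigma(S)\le-1$, then $v(S)\le\beta(S)\le L\sigma(S)+2K+4\le L\sigma(S)/2-1\le x(S)$.
\item If $\sigma(S)=0$, then $S$ contains all or none of the first $l+2$ firms. When $l+3\notin S$, we have $x(S)=0\ge v(S)$. When $l+3\in S$, we have $\beta(N\setminus S)\ge0$, so $v(S)\le-1=x(S)$.
\end{itemize}
Thus $x\in C(v)$.
\end{proof}

\section{The pessimistic game without superadditive demands}

When demands are not superadditive, the outsiders may claim more by splitting. Finding their best partition can then be a combinatorial problem, nested inside the search for a blocking coalition. In this section we study whether the nesting really raises the complexity.

\subsection{Two indispensable resources}

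Throughout this subsection, resources $1$ and $2$ are indispensable. We begin by reducing the technology to a plane.

\begin{lemma}\label{slice}
If $d$ is not superadditive, there are rational $b',b''\in\mathbb{R}^q_+$ with $b'+b''\in\mathbb{R}^q_{++}$ and $d(b')=d(b'')=0$ such that $y\mapsto d(b'+yb'')$ has a convex kink at $y=1$.
\end{lemma}

\begin{proof}
Take finitely many rational hyperplanes through the origin such that $d$ is linear on each region that they cut from the orthant. Since $d$ is not concave, it has a convex kink on a rational segment in $\mathbb{R}^q_{++}$ that crosses these hyperplanes transversally and one at a time. Near this kink $b$ we have $d=\max\{\ell,\ell'\}$, for distinct linear forms with $\ell(b)=\ell'(b)$.

Choose a rational $b'$ with $0\le b'\le b$, $b'_1=b_1$, $b'_2=0$ and $\ell(b')\ne\ell'(b')$. This is possible, for otherwise $\ell-\ell'$ would be a multiple of the second coordinate, and it vanishes at $b$. Put $b''=b-b'$. Each of $b',b''$ lacks an indispensable resource, and $\ell(b'')\ne\ell'(b'')$ gives the kink.
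\end{proof}

In the next lemma and theorem we only use bundles $b_1b'+b_2b''$, which we identify with $(b_1,b_2)\in\mathbb{R}^2_+$. Positive coordinates give a strictly positive bundle. We regard $f$ as a function on $\mathbb{R}^3_+$, and write $\hat b=(b,d(b))$ and $e=(0,0,1)$.

The following lemma is the key step. By (a), a firm with a bundle close to $u$ has an exact optimal amount of $h$ to absorb, which poses a subset sum problem to the outsiders. By (b) and (c), shadow prices change when a coalition holds too much of $h$. This limits how many firms it can profitably keep away from the outsiders.

\begin{lemma}\label{config}
If $d$ is not superadditive, there are rational $u,h,w\in\mathbb{R}^2_{++}$ and rational linear forms $\omega,\omega'$ on $\mathbb{R}^3$ such that, with $\nu=\omega'-\omega$ and $\xi=\hat w+\hat h$:
\begin{enumerate}
\item[(a)] $\lambda\mapsto d(u+\lambda h)-\lambda d(h)$ has a strict local maximum at $0$;
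\item[(b)] $f\le\min\{\omega,\omega'\}$, with equality in a neighbourhood of $\xi$, and $\omega(e)>0$;
\item[(c)] $\nu(\hat u)>0$, $\nu(\xi)=0$ and $\nu(\hat h)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the quadrant of points $(1,y,z)$ with $y,z\ge0$. The function $\delta(y)=d(1,y)$ vanishes at $0$ and is positive elsewhere. Since $d(0,1)=0$, it is eventually equal to a constant $\delta_\infty>0$. Thus it has a concave kink, as well as the convex kink of Lemma \ref{slice}. We are free to interchange $b'$ and $b''$. This replaces $\delta$ by $\delta^*(y)=y\delta(1/y)$, which has kinks of the same types in the reverse order.

The maximal two-dimensional regions on which $f$ is affine form a face-to-face polyhedral subdivision of the quadrant. We call them \emph{cells}, and we call a common edge of two cells a \emph{wall}. Each cell has a linear form that agrees with $f$ on it and bounds $f$ from above on $\mathbb{R}^3_+$. By Lemma \ref{basic}, a cell lies under the graph of $\delta$ if the $z$-coefficient of its form is positive, and over the graph if that coefficient is zero. In particular, the graph is a union of walls.

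It suffices to find rational $u,h\in\mathbb{R}^2_{++}$ satisfying (a), a wall between a cell under the graph with form $\omega$ and another cell with form $\omega'$, and a rational point $\xi$ in the relative interior of the wall, such that $\nu(\hat u)>0>\nu(\hat h)$ and
\begin{equation}\label{over}
\xi-\lambda_1\hat h=(b,z)\quad\text{with }b\ge0,\ z>d(b),\quad\text{for some }\lambda_1>0.
\end{equation}
Indeed, (b) and (c) then hold. For small $\lambda>0$ we have $f=\omega$ around $\xi-\lambda\hat h$, so this point satisfies $z<d(b)$. By (\ref{over}), there is a rational $\lambda\in(0,\lambda_1)$ with $\xi-\lambda\hat h=\hat w$ for some $w\in\mathbb{R}^2_{++}$. Replacing $h$ by $\lambda h$ finishes the construction.

Note also the following criterion. Let $u$ be a concave kink, with linear pieces $\ell_1$ on its left and $\ell_2$ on its right, and let the direction of $h$ lie to the right of $u$. Then (a) holds if
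\begin{equation}\label{between}
\ell_2(h)<d(h)<\ell_1(h).
\end{equation}

A \emph{peak} is an interval $[y_0,y_1]$, possibly a single point, on which $\delta$ is constant, with $\delta$ strictly increasing just before it and strictly decreasing just after it. Every decreasing piece is preceded by a peak. We distinguish two cases.

\medskip
\noindent\emph{Case 1. One of $\delta,\delta^*$ has a peak whose height differs from its final value.}

Say that $\delta$ has such a peak $[y_0,y_1]$. Take $u=(1,y_1)$ if its height exceeds $\delta_\infty$, and $u=(1,y_0)$ otherwise. Let $h=(1,Y)$ with $Y$ large, so that $d(h)=\delta_\infty$. With the first choice, $\ell_1(h)\ge\delta(y_1)>\delta_\infty$ and $\ell_2(h)\to-\infty$ as $Y$ grows. With the second, $\ell_2(h)\le\delta(y_0)<\delta_\infty$ and $\ell_1(h)\to+\infty$. So (\ref{between}) holds for large $Y$.

For a wall on a piece $z=\ell(b)$ of the graph, with lower form $\omega$ and upper form $\omega'$, we have
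\begin{equation}\label{graphwall}
\omega'-\omega=\omega(e)\,(\ell(b)-z).
\end{equation}
Let $\Gamma$ be the cell under the graph immediately to the right of $y_1$. That piece is decreasing and $f$ is non-decreasing, so by (\ref{graphwall}) the form of $\Gamma$ has a positive $y$-coefficient.

Draw the half-line from $\hat u$ through a generic interior point of $\Gamma$ close to $(1,y_1,\delta(y_1))$ and to its right. It has negative slope, crosses walls transversally, and meets no vertex after $\hat u$. It stays strictly under the graph between $\hat u$ and that point, because $\delta$ is concave over this stretch. Follow it from $\Gamma$ until it first meets the graph or the axis $z=0$.

If it meets the graph, it does so from below and with negative slope, hence on a decreasing piece. By (\ref{graphwall}), the $y$-coefficient drops across that wall. If it meets the axis, the last cell has $y$-coefficient zero, because $f$ vanishes on the axis. The $y$-coefficient has then dropped across some earlier wall.

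Either way, the half-line passes from a cell under the graph, with form $\omega$, to a cell with form $\omega'$, where $\nu=\omega'-\omega$ has a negative $y$-coefficient. Along the half-line $\nu$ is affine, positive just before the crossing and zero at it. Hence $\nu(\hat u)>0$. Fix a rational $\xi=(1,\bar y,\bar z)$ in the relative interior of this wall, so that $\bar y,\bar z>0$. These choices do not depend on $Y$. For large $Y$ we have $\nu(\hat h)=\nu(1,Y,\delta_\infty)<0$, and
\[
\xi-(\bar y/Y)\hat h=(1-\bar y/Y,\ 0,\ \bar z-\bar y\delta_\infty/Y)
\]
satisfies (\ref{over}), since $d(1,0)=0$.

\medskip
\noindent\emph{Case 2. For both $\delta$ and $\delta^*$, all the peaks are at the height of the final value.}

Then every peak is a global maximum. We claim that one of the two functions has a piece of non-negative slope that starts at a concave kink and ends at a convex kink.

There are two consecutive kinks of different types, and in one of the two functions the concave one comes first. This proves the claim if neither function has a decreasing piece. Otherwise, say that $\delta$ has a peak ending at $\bar y$. After $\bar y$ it falls, later rises and is finally constant. So to the right of $\bar y$ it has a convex kink immediately followed by a concave one. In $\delta^*$ these appear in the required order, to the left of $1/\bar y$. If the piece of $\delta^*$ between them were decreasing, $\delta^*$ would have a peak containing a point $1/y$ with $y>\bar y$. But
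\[
\delta^*(1/y)=\delta(y)/y<\delta(\bar y)/\bar y=\delta^*(1/\bar y),
\]
so this peak would not be a global maximum. The claim follows.

We may thus assume that $\delta$ has such a piece $\ell_2$, from a concave kink $u=(1,y_0)$ to a convex kink $u'=(1,y_1)$. Let $\ell_1$ be the preceding piece. Along the segment from $u'$ to $(0,1)$, the function $d-\ell_2$ starts at zero, becomes positive, and ends at $-\ell_2(0,1)\le0$. Let $h_0$ be its first zero after $u'$. Since $\ell_1(h_0)>\ell_2(h_0)=d(h_0)$, every $h$ on the segment slightly before $h_0$ satisfies (\ref{between}). The points $\hat u,\hat u',\hat h_0$ lie on the plane $z=\ell_2(b)$, so
\begin{equation}\label{comb}
\hat u'=\alpha\hat u+\lambda_0\hat h_0\qquad\text{for some }\alpha,\lambda_0>0.
\end{equation}

Consider the wall on the graph that ends at $\hat u'$ from the left, and let $\omega$ be the form of the cell under it. The point $\hat u'$ is a vertex of this cell and is interior to the quadrant. Hence the other edge of the cell at $\hat u'$ is also a wall. Let $\omega'$ be the form across this second wall. Then $\nu=\omega'-\omega$ vanishes at $\hat u'$ and is positive on the rest of the first wall. Therefore $\nu(\hat u)>0$, and (\ref{comb}) gives $\nu(\hat h_0)<0$.

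For $\lambda_1$ slightly larger than $\lambda_0$, the point $\hat u'-\lambda_1\hat h_0=(b,z)$ has $b\in\mathbb{R}^2_{++}$ with direction just to the left of $u$. Thus $z=\ell_2(b)>\ell_1(b)=d(b)$. All these inequalities are strict. They persist for a rational $h$ slightly before $h_0$ and a rational $\xi$ close to $\hat u'$ in the relative interior of the second wall. This gives $\nu(\hat h)<0$ and (\ref{over}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(A,p,c)$ be a technology with at least two indispensable resources whose demand is not superadditive. Then its stability problem is $\Pi_2^p$-complete. So is the problem of deciding whether a given vector belongs to $C(v^{pes})$.
\end{theorem}

\begin{proof}
The first problem is in $\Pi_2^p$ by Proposition \ref{upper}. The second is too: an efficient $x$ is in the core if and only if every $S$ has a partition of its complement under which its profit is at most $x(S)$.

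Fix the objects of Lemma \ref{config}. Put $\mu=\omega(e)>0$ and $\kappa=\nu(\hat w)=-\nu(\hat h)>0$. By (a), for small $|\lambda|$,
\[
d(u+\lambda h)=d(u)+\lambda d(h)-\rho(\lambda),\qquad\rho(\lambda)=\gamma_1(-\lambda)_++\gamma_2\lambda_+,
\]
with $\gamma_1,\gamma_2>0$. The constants in $O(\cdot)$ below depend only on these objects. We let $K\ge4$ be a sufficiently large integer, which also depends only on them.

\medskip
\noindent\emph{The situation.} Take an instance of Lemma \ref{block} with $l_0\ge1$ numbers. Append zeros until there are $l=m+Kl_0$ numbers, and let $I=\{1,\dots,l\}$. Define
\[
L=K\Big(1+\sum_{i=0}^ls_i\Big),\qquad\alpha_i=L+s_i\ \ (i\in I),\qquad\tau=l_0L+s_0.
\]
Call $Y\subseteq I$ \emph{exact} if $\alpha(Y)=\tau$, that is, if $|Y|=l_0$ and $s(Y)=s_0$. At least $l_0$ appended zeros survive any $m$ deletions. So the instance is positive if and only if $I\setminus X$ contains an exact set whenever $|X|\le m$. Put
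\[
M=KlL,\qquad J=K^2l,\qquad W=(m+\tfrac12)L,\qquad\Lambda=J\tau+W.
\]
Then $\Lambda\ge KM$, and each of $\tau$, $\alpha(I)$, $W$ and $\Lambda/J$ is at most $3M/K$. The set $N$ consists of:
\begin{itemize}
\item firm $0$, with endowment $Mu-\tau h$, which is positive for large $K$;
\item the firms $i\in I$, with endowments $\alpha_ih$;
\item a set $N_1$ of $J$ firms, each with endowment $\tau h$;
\item a set $N_2$ of $J$ firms, each with endowment $(\Lambda/J)w$.
\end{itemize}
The cap is $r=\sum_{i\in N}d_i+\Delta$, where $\Delta=\rho(-\tau)=O(l_0L)$. The construction takes polynomial time. We write $v=v^{pes}$ and define
\[
x_0=\omega(\hat b^0)+\mu\Delta,\qquad x_i=\omega(\hat b^i)\quad(i\ne0).
\]
We show that $x\in C(v)$ if the instance is positive, and that $C(v)=\varnothing$ otherwise. This proves both statements.

\medskip
\noindent\emph{What the outsiders leave.} Let
\[
\xi^S=\sum_{i\in S}\hat b^i,\qquad\varepsilon_S=\Delta-\Big(D(N\setminus S)-\sum_{i\notin S}d_i\Big)\le\Delta.
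\]
Then $v(S)=f(\xi^S+\varepsilon_Se)$ if $\varepsilon_S\ge0$, and $v(S)\le f(\xi^S)$ if $\varepsilon_S\le0$. For $0\le\lambda\le3M/K$, homogeneity gives
\begin{equation}\label{gain}
d(b^0+\lambda h)-d(b^0)-\lambda d(h)=\Delta-\rho(\lambda-\tau).
\end{equation}
For a coalition $S$ with $0\notin S$, this has three consequences.
\begin{enumerate}
\item[(i)] If $N\setminus S$ meets $N_1$ or contains an exact set, then $\varepsilon_S\le0$.
\item[(ii)] If $|I\setminus S|\ge l_0$, then $\varepsilon_S\le O(L/K)$. Indeed, firm $0$ can merge with a set $Y$ of $l_0$ of these firms, and $|\alpha(Y)-\tau|\le L/K$.
\item[(iii)] If $N\setminus S\subseteq I\cup\{0\}$ contains no exact set, then $\varepsilon_S>0$. Indeed, a block without firm $0$ lies on the ray of $h$ and gains no demand, while the block of firm $0$ gains less than $\Delta$.
\end{enumerate}

\noindent\emph{Marginal contributions.} Since $M/\Lambda\le1/K$, (b) and homogeneity give
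\begin{equation}\label{local}
f(\Lambda\xi+\eta)=\omega(\Lambda\xi+\eta)\quad\text{if }\|\eta\|\le2M\|\hat u\|\text{ and }\nu(\eta)\ge0.
\end{equation}
We have $\xi^{N_1\cup N_2}=\Lambda\xi-W\hat h$ and $\hat b^0+\Delta e=M\hat u-\tau\hat h$. If $S=N$, or $S=N\setminus\{i\}$ with $i\ne0$, then $\varepsilon_S=\Delta$ and
\[
\xi^S+\Delta e=\Lambda\xi+M\hat u+O(M/K).
\]
As $\nu(\hat u)>0$, (\ref{local}) applies and yields $v(S)=x(S)$. Thus $x$ is efficient, and every $x'\in C(v)$ satisfies
\begin{equation}\label{marg}
x'_i\le x_i\qquad\text{for all }i\ne0.
\end{equation}

\noindent\emph{Negative instances.} Take $X\subseteq I$ with $|X|\le m$ such that $I\setminus X$ contains no exact set, and let $S=N_1\cup N_2\cup X$. By (ii) and (iii), $0<\varepsilon_S\le O(L/K)$. We have
\[
\xi^S+\varepsilon_Se=\Lambda\xi+\eta,\qquad\eta=-(W-\alpha(X))\hat h+\varepsilon_Se.
\]
Here $\|\eta\|=O(M/K)$ and $W-\alpha(X)\ge L/4$, so $\nu(\eta)\ge\kappa L/4-O(L/K)\ge0$. By (\ref{local}), $v(S)=x(S)+\mu\varepsilon_S>x(S)$. Since $0\notin S$, (\ref{marg}) shows that the core is empty.

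\medskip
\noindent\emph{Positive instances.} If $0\in S$, then $v(S)\le\omega(\xi^S+\Delta e)=x(S)$. If $0\notin S$ and $\varepsilon_S\le0$, then $v(S)\le\omega(\xi^S)=x(S)$.

There remains the case $0\notin S$ and $\varepsilon_S>0$. By (i), $N_1\subseteq S$ and $j=|S\cap I|\ge m+1$. Hence
\[
\nu(\xi^S)\le\kappa(\Lambda-J\tau-jL)=-\kappa\big(j-m-\tfrac12\big)L,
\]
and the bound $f\le\omega'$ gives
\[
v(S)\le x(S)-\kappa\big(j-m-\tfrac12\big)L+\omega'(e)\,\varepsilon_S.
\]
If $l-j\ge l_0$, then $j-m-\frac12\ge\frac12$ and $\varepsilon_S=O(L/K)$ by (ii). If $l-j<l_0$, then $j-m-\frac12\ge(K-1)l_0$ and $\varepsilon_S\le\Delta=O(l_0L)$. In both cases $v(S)\le x(S)$ for large $K$. Therefore $x\in C(v)$.
\end{proof}

With two indispensable resources, $d$ vanishes on every coordinate axis of $\mathbb{R}^q_+$ and is positive in the interior, so it is never subadditive. Proposition \ref{upper} and Theorems \ref{conp} and \ref{main} then give the classification.

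\begin{corollary}\label{dich}
Let $(A,p,c)$ be a technology with at least two indispensable resources. Its stability problem is $\mathrm{coNP}$-complete if the demand is superadditive, and $\Pi_2^p$-complete otherwise.
\end{corollary}

In Example \ref{ex}, changing the single entry $a$ from $1$ to $2$ turns a coNP-complete problem into a $\Pi_2^p$-complete one.

\subsection{One indispensable resource}

One might expect $\Pi_2^p$-completeness whenever the demand is neither subadditive nor superadditive. The next result shows that this fails unless $\mathrm{NP}=\mathrm{coNP}$. The reason is that the core inequalities in which the outsiders face a difficult choice can all be redundant.

\begin{proposition}\label{one}
Let
\[
A=\left[\begin{array}{lll}1&1&0\\1&2&2\\1&1&1\end{array}\right],\qquad p=\left(\begin{array}{l}3\\4\\2\end{array}\right),\qquad c=1.
\]
This technology has exactly one indispensable resource, its demand is neither subadditive nor superadditive, and its stability problem is $\mathrm{coNP}$-complete.
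\end{proposition}

\begin{proof}
Listing the vertices of the dual feasible set gives
\begin{align*}
f(b,z)&=\min\{2b_2,\ b_1+b_2,\ 2b_1+b_2/2,\ b_2+z,\ 3z,\ 2b_1+z\},\\
d(b)&=\max\{\min\{b_1,b_2\},\ b_2/2\}.
\end{align*}
Thus $d(2,1)+d(1,2)<d(3,3)$ and $d(1,1)+d(1,3)>d(2,4)$. By Theorem \ref{conp}, only membership in coNP remains. If $r>b^N_1$, then either $r\ge d_N$ or $r<d_N=b_2^N/2\le\sum_id_i$, and (\ref{known}) applies. So assume that $r\le b_1^N$, and write $v=v^{pes}$.

Call firm $i$ \emph{heavy} if $b^i_2>2b^i_1$, and put $\beta_i=b^i_2-b^i_1$. Call $T$ \emph{reducible} if $|T|\ge2$ and $\beta(T\setminus\{i\})\ge0$ for some heavy $i\in T$.

We first compute $D(T)$ for irreducible $T$. Merging the blocks of a partition whose demand equals $\min\{b_1,b_2\}$ gives
\[
D(T)=b_2^T/2+\max_{U\subseteq T}\psi(U),\qquad\psi(U)=\min\{b_1^U-b_2^U/2,\ b_2^U/2\}.
\]
Adding a firm that is not heavy does not lower $\psi$, so we may assume that $U$ contains all such firms of $T$. If $U$ omits two heavy firms $i,j\in T$, then $\beta(U\cup\{j\})\le\beta(T\setminus\{i\})<0$. Hence $\psi(U\cup\{j\})=b_2^{U\cup\{j\}}/2\ge\psi(U)$. So some optimal $U$ omits at most one firm, and $D(T)$ can be computed in polynomial time.

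Now let $T$ be reducible through $i$, let $T'=T\setminus\{i\}$, and suppose that $D(T)<r$. Put
\[
\xi=(b^N,r),\qquad\eta=(b^{T'},D(T')),\qquad\eta'=(b^i,d_i).
\]
Both $\eta$ and $\eta'$ satisfy $z\ge b_1$ and $b_2/2\le z\le b_2$. Moreover, $D(T')+d_i\le D(T)<r$. So the four points $\xi$, $\xi-\eta$, $\xi-\eta'$ and $\xi-\eta-\eta'$ lie in the region $0\le z\le b_1$, where
\[
f(b,z)=b_2+z-(z-b_2)_+-(b_2-2z)_+.
\]
The forms $z-b_2$ and $b_2-2z$ are non-positive at both $\eta$ and $\eta'$. Convexity of the positive part then gives $f(\xi)+f(\xi-\eta-\eta')\le f(\xi-\eta)+f(\xi-\eta')$. Consequently,
\[
v(N)+v(N\setminus T)\le v(N\setminus T')+v(N\setminus\{i\}).
\]
For an efficient $x$, the core inequality of $N\setminus T$ thus follows from those of $N\setminus T'$ and $N\setminus\{i\}$. If instead $D(T)\ge r$, it follows from $x\ge0$, which holds throughout the core.

By induction on $|T|$, the core is described by efficiency, $x\ge0$ and the inequalities of the coalitions with an irreducible complement. Each of these can be recognized and evaluated in polynomial time. Helly's theorem then provides a polynomial certificate of emptiness.
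\end{proof}

\section{Concluding remarks}

For the technologies of Theorem \ref{main}, the sufficient conditions (\ref{known}) cannot be completed to a characterization of the usual kind unless $\mathrm{NP}=\mathrm{coNP}$. This excludes even an exponentially long list of inequalities in the endowments and the cap, provided that each one has a short description and can be recognized and checked in polynomial time. A violated inequality from such a list would certify an empty core. The optimistic game behaves differently. Its values are $f(b^S,r)$, so non-emptiness of its core is in coNP for every technology.

Our results have two limits. First, the reductions use large numbers written in binary, and we make no hardness claim for unary data. Second, we have not classified the technologies with exactly one indispensable resource whose demand is neither subadditive nor superadditive. Their stability problem is coNP-hard and belongs to $\Pi_2^p$, and Proposition \ref{one} shows that the lower bound can be the exact answer. A full classification of this remaining class is open.

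\section*{References}

\begin{description}
\item Berman, P., Karpinski, M., Larmore, L.L., Plandowski, W., Rytter, W. (2002). On the complexity of pattern matching for highly compressed two-dimensional texts. \emph{Journal of Computer and System Sciences} 65, 332--350.

\item Fang, Q., Zhu, S., Cai, M., Deng, X. (2002). On computational complexity of membership test in flow games and linear production games. \emph{International Journal of Game Theory} 31, 39--45.

\item Gr\"une, C., Wulf, L. (2025). The complexity of blocking all solutions. arXiv:2502.05348.

\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M.A. (2016). On the effects of a common-pool resource on cooperation among firms with linear technologies. arXiv:1602.00525.

\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M.A. (2017). Equilibria in a competitive model arising from linear production situations with a common-pool resource. \emph{TOP} 25, 394--401. arXiv:1603.01062.

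\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M.A. (2018). Sustainable allocation of greenhouse gas emission permits for firms with Leontief technologies. \emph{European Journal of Operational Research} 269, 5--15.

\item Malizia, E., Palopoli, L., Scarcello, F. (2007). Infeasibility certificates and the complexity of the core in coalitional games. \emph{Proceedings of IJCAI 2007}, 1402--1407.

\item Owen, G. (1975). On the core of linear production games. \emph{Mathematical Programming} 9, 358--370.

\item Woeginger, G.J. (2013). A hardness result for core stability in additive hedonic games. \emph{Mathematical Social Sciences} 65, 101--104.
\end{description}

\end{document}
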